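# False Bases of the Tapia–Zhang Indicator on the Central Path: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Tapia and Zhang proposed to guess the optimal basis of a linear program as soon as the diagonal of the interior-point projection matrix lies within a tolerance $\epsilon$ of a 0–1 vector. We ask how many nonoptimal bases this criterion can select along the central path of a program with $n$ variables. The answer is none if and only if $\epsilon\le 1/n$. For $\epsilon=(1+\gamma)/n$ with $0<\gamma\le1$, the worst-case number lies between $2^{\gamma^2n/40-3}$ and $n^{C}(2/\gamma)^{C\gamma^2 n}$, where $C$ is an absolute constant. It is therefore polynomial up to $\epsilon=1/n+O(n^{-3/2})$, and exponential already at $\epsilon=1.01/n$. Away from the central path, we show that the primal-dual indicator certifies the optimal basis at every strictly feasible pair $(x,z)$ at which it meets the componentwise tolerances $x_iz_i/x^Tz$. Neither this certificate nor the upper bound involves a condition number or a nondegeneracy assumption.

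## 1 Introduction

We consider the linear program

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1.1}$$

and its dual

$$\text{maximize } b^Ty\quad\text{subject to}\quad A^Ty+z=c,\quad z\ge0. \tag{1.2}$$

Here $A\in\mathbf R^{m\times n}$ has rank $m$, $1\le m<n$, and both programs have strictly feasible points. The central path consists of the feasible pairs $(x(\mu),z(\mu))$, $\mu>0$, with $x_i(\mu)z_i(\mu)=\mu$ for all $i$.

For a positive vector $d$ and $D=\mathrm{diag}(d)$, the indicator of Tapia and Zhang [7] is

$$q(d)=\mathrm{diag}(H(d)),\qquad H(d)=DA^T(AD^2A^T)^{-1}AD.$$

Primal, dual and primal-dual algorithms use $d_i=x_i$, $d_i=1/z_i$ and $d_i=\sqrt{x_i/z_i}$, respectively. On the central path the three choices give the same indicator. It is proved in [7] that if primal iterates converge to a nondegenerate vertex, then the indicator converges to the 0–1 vector of its basis, with an error quadratic in that of the iterates.

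Let $\chi^B$ be the 0–1 vector of an index set $B$. We say that $B$ is *selected* at $d$ with tolerance $\epsilon$ if

$$|q_i(d)-\chi^B_i|<\epsilon,\qquad i=1,\dots,n. \tag{1.3}$$

This is criterion (3.2) of [7], which is used there with $\epsilon=0.1$ and followed by a separate optimality check. Its attraction is that the tolerance is measured on a scale that does not depend on the data. A limit theorem, however, does not tell us what the criterion selects before the limit is near. Is there a tolerance, depending only on $n$, at which it is never wrong? How often can it be wrong if that tolerance is exceeded?

Call a basis optimal if it is primal and dual feasible. A *false basis* is a nonoptimal basis that is selected at some point of the central path. Let $F(n,\epsilon)$ be the largest number of false bases of a program with $n\ge2$ variables. We prove that

$$F(n,\epsilon)=0\quad\text{if and only if}\quad \epsilon\le 1/n, \tag{1.4}$$

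and that, for an absolute constant $C$ and all $0<\gamma\le1$,

$$2^{\gamma^2n/40-3}\;\le\;F\Big(n,\frac{1+\gamma}{n}\Big)\;\le\;n^C\Big(\frac2\gamma\Big)^{C\gamma^2n}. \tag{1.5}$$

Thus $F$ is polynomial in $n$ when $\epsilon-1/n=O(n^{-3/2})$, and superpolynomial when $(\epsilon-1/n)\,n^{3/2}/\sqrt{\ln n}\to\infty$. For every $\epsilon>1/n$ we also obtain

$$F(n,\epsilon)\ge 2^{\,n/2-\sqrt{n/\epsilon}-2}. \tag{1.6}$$

With $\epsilon=0.1$ and $n=200$, the largest size tested in [7], this exceeds $2^{53}$.

Identification techniques are compared by El-Bakry, Tapia and Zhang [5]. Those of Mehrotra and Ye [6] and of Vavasis and Ye [8] are guaranteed to succeed after a point that depends on the data. The closest precedents for (1.4) are the tests of Ye and Todd [11] and Ye [10], which decide one variable at a time from an ellipsoid containing the optimal set. An argument of that kind shows that $\epsilon=1/n^2$ is safe on the central path (see Section 3). We gain the factor $n$ by using all components of the indicator together.

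Central paths with exponentially many turns are known. Deza et al. [4] obtain them with exponentially many redundant constraints, and Allamigeon et al. [1, 3] with linearly many constraints. These results do not estimate the indicator. Our lower bounds adapt the recursion of [1], and use repeated variables to reweight the barrier, as [4] does with repeated constraints. Our upper bound borrows from Vavasis and Ye [9] and Allamigeon et al. [2] the idea of cutting the path into "polarized" segments. The general bound on the number of such segments in [2] is exponential in $n$. To obtain the exponent in (1.5), we show that a false basis near the threshold forces a rigid structure on the problem.

Section 2 collects properties of the indicator and of the central path. The safe criterion and (1.4) are proved in Section 3. Section 4 constructs problems with many false bases, and Section 5 proves the upper bound. Section 6 discusses the limitations of the results.

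## 2 Properties of the Indicator and the Central Path

Throughout, $e$ is a vector of ones, $\|\cdot\|$ is the Euclidean or spectral norm, and $k=n-m$. Products and quotients of vectors are componentwise. The complement of $B$ is $N$.

We often use the symmetry between the two programs. If the rows of $\tilde A$ form a basis of $\ker A$, then (1.2) is a standard form program in $z$ with constraints $\tilde Az=\tilde Ac$. Its bases are the complements of those of (1.1), and its indicator at $1/d$ is $e-q(d)$; see the proof of [7, Theorem 3.2].

**Lemma 2.1** *If $ADw=0$, then $w_i^2\le(1-q_i(d))\|w\|^2$. If $d'>0$ and $\rho=d'/d$, then*

$$q_i(d')\le\Big(\frac{\rho_i}{\min_j\rho_j}\Big)^2q_i(d),\qquad 1-q_i(d')\le\Big(\frac{\max_j\rho_j}{\rho_i}\Big)^2(1-q_i(d)).$$

**Proof:** The matrices $H(d)$ and $I-H(d)$ are the orthogonal projections onto the range of $DA^T$ and onto $\ker AD$. Hence $q_i(d)$ and $1-q_i(d)$ are the maxima of $w_i^2/\|w\|^2$ over these two spaces. Replacing $d$ by $d'$ multiplies the vectors of the first space by $\rho$ and divides those of the second by $\rho$. □

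The *scaled tableau* of a basis $B$ is $T=(A_BD_B)^{-1}A_ND_N$. Its rows are denoted by $T_i$, $i\in B$, and its columns by $T^j$, $j\in N$.

**Lemma 2.2** *For every basis, $1-q_i\le\|T_i\|^2$ and $q_j\le\|T^j\|^2$. Conversely, if the basis is selected with tolerance $\epsilon$ and $\delta=\epsilon\min(m,k)<1$, then*

$$1+\|T\|^2\le\frac1{1-\delta},\qquad \|T_i\|^2\le\frac{\epsilon}{1-\delta},\qquad\|T^j\|^2\le\frac{\epsilon}{1-\delta}.$$

**Proof:** Since $H$ projects onto the row space of $[\,I\;\;T\,]$,

$$I-H_{BB}=TT^T(I+TT^T)^{-1},\qquad H_{NN}=T^TT(I+T^TT)^{-1}.$$

Let $\sigma=\|T\|$. In the semidefinite order, the first matrix lies between $TT^T/(1+\sigma^2)$ and $TT^T$, and the second between $T^TT/(1+\sigma^2)$ and $T^TT$. Both have largest eigenvalue $\sigma^2/(1+\sigma^2)$. For a selected basis their traces are at most $m\epsilon$ and $k\epsilon$, so this eigenvalue is at most $\delta$. The remaining inequalities follow by comparing diagonal entries. □

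The next lemma is a form of the near-monotonicity of the central path, for which see [9].

**Lemma 2.3** *Let $\mu'<\mu$ and let $(S,U)$ be a partition of the indices. Put $\rho_i=x_i(\mu')/x_i(\mu)$ for $i\in S$ and $\rho_i=z_i(\mu')/z_i(\mu)$ for $i\in U$. Then $\sum_i\rho_i\le n$. In particular, $x(\mu')\le nx(\mu)$ and $z(\mu')\le nz(\mu)$.*

**Proof:** Let $\lambda=\mu'/\mu<1$. The identity $(x(\mu)-x(\mu'))^T(z(\mu)-z(\mu'))=0$ reads $\sum_i(\rho_i+\lambda/\rho_i)=n(1+\lambda)$. Substituting $1/\rho_i\ge2-\rho_i$ gives $(1-\lambda)\sum_i\rho_i\le(1-\lambda)n$. □

## 3 A Safe Identification Criterion

If $x^*$ is optimal, then $\xi=x^*/x(\mu)$ satisfies $\xi\ge0$ and $e^T\xi\le n$, so $\|\xi-e\|\le n$. By Lemma 2.1, $1-q_i<1/n^2$ therefore forces $x_i^*>0$. This is the ellipsoid argument mentioned in the introduction. The following lemma instead compares the iterate with the basic solution that the indicator proposes.

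**Lemma 3.1** *Let $x$ be strictly feasible for (1.1), let $d>0$, and put $v=x/d$. Suppose that an index set $B$ satisfies*

$$|q_i(d)-\chi_i^B|<v_i^2/\|v\|^2,\qquad i=1,\dots,n. \tag{3.1}$$

*Then $B$ is a basis, and its basic solution $x^B$ satisfies $0<x^B_i<2x_i$ for $i\in B$.*

*Likewise, if $z$ is a strictly feasible dual slack and (3.1) holds with $v=dz$, then $B$ is a basis and its reduced costs satisfy $0<z^B_j<2z_j$ for $j\in N$.*

**Proof:** The components of $q$ sum to $m$ and the tolerances sum to one, so $|B|=m$. If $ADw=0$ for a nonzero $w$ supported on $B$, Lemma 2.1 gives

$$\|w\|^2\le\sum_{i\in B}(1-q_i)\|w\|^2<\|w\|^2.$$

Hence $B$ is a basis.

Now take $w=(x-x^B)/d$, so that $ADw=0$ and $w_N=v_N$. Let $\theta=\max_{i\in B}w_i^2/v_i^2$. Applying Lemma 2.1 and (3.1) at a maximizing index, we get

$$\theta\|v\|^2<\|w\|^2\le\theta\|v_B\|^2+\|v_N\|^2.$$

Thus $\theta<1$, which means that $|x_i-x_i^B|<x_i$ on $B$. The dual statement follows by symmetry. □

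### Primal and Dual Algorithms

For $d=x$ we have $v=e$. At any strictly feasible point, therefore, a set selected by the primal indicator with tolerance $1/n$ is the basis of a nondegenerate vertex. If a strictly feasible dual slack $z$ is available and the tolerances $(x_iz_i)^2/\|xz\|^2$ are also met, that vertex is optimal. The symmetric statements hold for $d=1/z$.

### Primal-Dual Algorithms

For the primal-dual scaling the two sets of tolerances coincide.

**Theorem 3.1** *Let $(x,z)$ be any strictly feasible pair and let $d_i=\sqrt{x_i/z_i}$. If an index set $B$ satisfies*

$$|q_i(d)-\chi^B_i|<\frac{x_iz_i}{x^Tz},\qquad i=1,\dots,n, \tag{3.2}$$

*then $B$ is the unique optimal basis, and it is primal and dual nondegenerate.*

**Proof:** Here $x/d=dz=\sqrt{xz}$, so both parts of Lemma 3.1 apply. The basic variables and the reduced costs of $B$ are all positive. □

On the central path, (3.2) is criterion (1.3) with $\epsilon=1/n$. If the program has a primal and dual nondegenerate optimal basis, this test is passed for all small $\mu$, by [7, Theorem 3.1]. For every other program, the indicator stays at max-norm distance at least $1/n$ from all 0–1 vectors along the whole path.

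### Sharpness of the Tolerance

**Theorem 3.2** *For all $1\le m<n$ and $\epsilon>1/n$, some program with $m$ constraints and $n$ variables has a false basis. Consequently (1.4) holds.*

**Proof:** By symmetry we may assume that $m\le k$. For $\theta>1$ let

$$A=[\,I\;\;-(\theta/k)ee^T\,],\qquad b=Ae,\qquad c=e.$$

Then $x(1)=z(1)=e$. Let $B$ consist of the first $m$ indices. The formulas in the proof of Lemma 2.2 give

$$1-q_i=\frac{\theta^2}{k+\theta^2m}\quad(i\in B),\qquad q_j=\frac mk\cdot\frac{\theta^2}{k+\theta^2m}\quad(j\in N).$$

These numbers are below $\epsilon$ when $\theta$ is close to one. However, the basic variables of $B$ all equal $1-\theta<0$. □

In this example every selected variable is zero in every optimal solution.

## 4 Problems with Many False Bases

Fix integers $r,K\ge1$ and a large number $R$, and consider the program

$$\begin{aligned}
\text{minimize}\quad&u_0\\
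\text{subject to}\quad&v_0=1,\qquad u_r+v_r=p_1+\dots+p_K,\\
&\sigma_i=u_{i-1}-R^{-2^{r-i}}u_i,\\
&\sigma_i'=v_{i-1}-R^{-2^{r-i}}u_i,\\
&v_i=u_{i-1}+v_{i-1}\qquad\qquad(i=1,\dots,r).
\end{aligned}\tag{4.1}$$

The $n=2r+K+2$ variables $\sigma_i,\sigma_i',p_l,u_r,v_r$ are nonnegative, and the others are unrestricted. The proof below shows that for large $R$ the unrestricted variables can be eliminated. This leaves a program of the form (1.1) with $m=r+2$.

The recursion, which passes on a minimum and a sum at each level, is adapted from [1]. The $K$ identical columns $p_l$ bring the indicator close to a 0–1 vector.

**Lemma 4.1** *Suppose that $0<\eta\le1/2$ and*

$$\epsilon>\max\Big\{\frac{K+r}{(1-\eta)^2K^2},\;\frac{r+2}{\eta^2K^2}\Big\}. \tag{4.2}$$

*Then (4.1) has at least $2^r$ false bases for all sufficiently large $R$.*

**Proof:** We associate a basis with each of the $2^r$ odd integers $h$ satisfying $|h|<2^r$.

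*Rescaling.* Put $\alpha_0=h$, $\beta_0=0$ and

$$\alpha_i=2^{r-i}+\min(\alpha_{i-1},\beta_{i-1}),\qquad\beta_i=\max(\alpha_{i-1},\beta_{i-1}).$$

The differences $\delta_i=\alpha_i-\beta_i$ satisfy $\delta_i=2^{r-i}-|\delta_{i-1}|$. By induction, $|\delta_i|<2^{r-i}$ for all $i$, and $\delta_i$ is odd for $i<r$. In particular $\delta_r=0$. Running the recursion backwards shows that the signs of $\delta_0,\dots,\delta_{r-1}$ determine $h$.

Divide $u_i$ by $R^{\alpha_i}$, $v_i$ by $R^{\beta_i}$, $\sigma_i$ by $R^{\alpha_{i-1}}$, $\sigma'_i$ by $R^{\beta_{i-1}}$, each $p_l$ by $R^{\alpha_r}$, and the objective by $R^h$. We keep the same names. The indicator along the central path is unchanged, apart from a rescaling of $\mu$.

Let $\ell_i$ be whichever of $u_{i-1},v_{i-1}$ has the smaller exponent, and let $\ell_i'$ be the other. Let $\tau_i$ and $\tau_i'$ be the corresponding slacks among $\sigma_i,\sigma_i'$. With $\varepsilon_i=R^{-|\delta_{i-1}|}$, the equations of level $i$ become

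$$u_i=\ell_i-\tau_i,\qquad \tau_i'=\ell_i'-\varepsilon_iu_i,\qquad v_i=\ell_i'+\varepsilon_i\ell_i .$$

Let $N$ consist of the $\tau_i$ and the $p_l$, and let $B$ consist of $u_r,v_r$ and the $\tau_i'$. Different values of $h$ give different sets $B$.

*The limiting program.* As $R\to\infty$, every $\varepsilon_i$ tends to zero, and the variables $u_i,v_i$ split into two chains. One starts at $v_0=1$ and ends at a variable that we call $f$. The other starts at $u_0$ and ends at a variable $g$. Here $\{f,g\}=\{u_r,v_r\}$. At level $i$, one chain decreases by $\tau_i$, while the other keeps its value and copies it to $\tau'_i$.

Split $B=B_f\cup B_g$ according to the chain. Using $f+g=\sum_lp_l$, we can solve the limiting equations uniquely in terms of the variables in $N$:

$$x_i=1-\sum_{j\in J_i}x_j\quad(i\in B_f),\qquad x_i=\sum_{j\in J_i}x_j-1\quad(i\in B_g),\qquad u_0=\sum_{j\in N}x_j-1. \tag{4.3}$$

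For $i\in B_f$ the set $J_i\subseteq N$ contains no $p_l$, and $x_i\ge f$ at feasible points. For $i\in B_g$ it contains every $p_l$, and $x_i\ge g$.

The system just solved has $3r+2$ equations and as many unknowns, so it remains nonsingular for large $R$. Hence the unrestricted variables can be eliminated, $B$ is a basis, and the rescaled data converge to those of (4.3). The basic value of $g$ tends to $-1$, so $B$ is not optimal for large $R$.

*The indicator of the limiting program.* Program (4.3) is strictly feasible: take $p_l=2$ and all $\tau_i$ small. Its dual is strictly feasible because the reduced costs of $B$ are positive. On its central path, for $j\in N$,

$$\frac1{x_j}=\frac1\mu+\sum_{i\in B_f:\,j\in J_i}\frac1{x_i}-\sum_{i\in B_g:\,j\in J_i}\frac1{x_i}.$$

The right side is smallest for the $p_l$. They are therefore equal, they are at least $\mu$, and

$$x_j\le(f+g)/K\qquad(j\in N). \tag{4.4}$$

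Since $f\le1$, the ratio $f/(f+g)$ tends to zero as $\mu\to\infty$. The optimal value of (4.3) is zero. It is attained at the point $x^*$ where $p_1=1$ and the other variables in $N$ vanish, and there $f=1$. From $(x^*)^Tz(\mu)\le n\mu$ we get $f\ge1/n$ on the path, while $g\le u_0\le n\mu$. So the ratio tends to one as $\mu\to0$, and we can choose $\mu$ with $f/(f+g)=\eta$.

At this point (4.4) bounds the entries of the scaled tableau, in absolute value, by $1/(\eta K)$ in the rows $B_f$ and by $1/((1-\eta)K)$ in the rows $B_g$. A row in $B_f$ has at most $r$ nonzero entries, a row in $B_g$ at most $K+r$, and a column at most $r+2$. By Lemma 2.2 and (4.2), $B$ is selected.

The central point with a fixed parameter depends continuously on the data, by the implicit function theorem. Hence $B$ is also selected in (4.1) for large $R$. There are finitely many values of $h$, so one large $R$ serves for all of them. □

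**Theorem 4.1** *The lower bound in (1.5) holds for $0<\gamma\le1$, and (1.6) holds for $\epsilon>1/n$.*

**Proof:** In both cases we take $K=n-2r-2$. If the value of $r$ chosen below is less than one, then the asserted bound is less than one and Theorem 3.2 applies.

For (1.5), take $r=\lfloor\gamma^2n/40\rfloor-2$ and $\eta=\gamma/5$. Then $K\ge(1-\gamma/20)n$, and the first term in (4.2) is less than

$$\frac1{n(1-\gamma/5)^2(1-\gamma/20)^2}\le\frac1{n(1-\gamma/2)}\le\frac{1+\gamma}n.$$

The second term is at most $25/(40\cdot0.95^2\,n)<1/n$.

For (1.6), take $r=\lfloor n/2-1-\sqrt{n/\epsilon}\rfloor$ and $\eta=1/2$. Then $K\ge2\sqrt{n/\epsilon}$, and both terms are less than $4n/K^2\le\epsilon$. □

These examples rest on finitely many strict inequalities, so they survive a small perturbation of $b$ and $c$. The lower bounds therefore hold also for programs without any degenerate basis.

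## 5 An Upper Bound near the Threshold

The proof has two parts. We first show that at almost every false selection, either the nonbasic primal variables or the basic dual slacks are about to collapse. We then show that long stretches of the path can be subdivided, and that this collapse limits the depth of the subdivision to $O(\gamma^2n)$.

Until the proof of Theorem 5.1 we assume that

$$n^{-1/2}\le\gamma\le10^{-6},\qquad\epsilon=(1+\gamma)/n,$$

and we put

$$s=\gamma n,\qquad C_0=3\cdot10^4,\qquad r=\lceil16C_0^2\gamma^2n\rceil.$$

Then $s\ge1$, $r\le n$ and $\epsilon\le1/32$. All constants implied by $O(\cdot)$ are absolute.

A *selection* is a pair $(B,\mu)$ such that the basis $B$ is selected at $x(\mu)$. Let $\kappa=\max(m,k)\ge n/2$. Since $1/\epsilon\ge n-s$, Lemma 2.2 shows that the scaled tableau of a selection satisfies

$$\|T_i\|^2,\ \|T^j\|^2\le\frac1{\kappa-s}\le\frac{(1+2\gamma)^2}{\kappa},\qquad1+\|T\|^2\le4. \tag{5.1}$$

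We begin with segments of the path that are polarized in the sense of [2].

**Lemma 5.1** *Let distinct bases be selected at $\mu_1>\dots>\mu_\ell$. Suppose that, for a partition $(S,U)$ and some $\Gamma\ge1$,*

$$x_S(\mu_1)\le\Gamma x_S(\mu_\ell),\qquad z_U(\mu_1)\le\Gamma z_U(\mu_\ell).$$

*Then $\ell\le(n+1)(1+6n\ln\Gamma)$.*

**Proof:** Let $\phi(\mu)=\sum_S\ln x_i(\mu)+\sum_U\ln z_i(\mu)$. With the notation of Lemma 2.3,

$$\phi(\mu)-\phi(\mu')=-\sum_i\ln\rho_i\ge\sum_i(\rho_i-1-\ln\rho_i)\ge0.$$

The decrease is at least $1/6$ if some $\rho_i\notin[1/2,2]$. Go through the parameters in order, and start a new group whenever this occurs relative to the first member of the current group. The total decrease is at most $n\ln\Gamma$, so there are at most $1+6n\ln\Gamma$ groups.

In a group with first member $\mu_0$, define $d(\mu)$ by $d_S=x_S(\mu_0)$ and $d_U=(\mu/\mu_0)x_U(\mu_0)$. At each member $\mu$ of the group, $x(\mu)/d(\mu)$ has entries in $[1/2,2]$. By Lemma 2.1 and $16\epsilon\le1/2$, the selected basis is $\{i:q_i(d(\mu))>1/2\}$. The same lemma shows that each $q_i(d(\mu))$ is monotone in $\mu$. A group therefore contains at most $n+1$ distinct bases. □

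### The Structure of a False Selection

Call a feasible point of either program *$\mu$-optimal* if its objective value is within $\mu$ of the optimum. A selection $(B,\mu)$ is of *primal type* if

$$\sum_{j\in N}x_j/x_j(\mu)\le C_0s\quad\text{for every $\mu$-optimal }x.$$

It is of *dual type* if $\sum_{i\in B}z_i/z_i(\mu)\le C_0s$ for every $\mu$-optimal $z$. A sequence of selections is *separated* if $\mu_{t+1}\le\mu_t/(3n)$ for all $t$.

**Lemma 5.2** *In a separated sequence of selections of nonoptimal bases, all but at most four are of primal or dual type.*

**Proof:** By symmetry, it suffices to show that at most two selections of neither type have a primal infeasible basis. Consider one such selection $(B,\mu)$.

Put $\xi=x/x(\mu)$, $\zeta=z/z(\mu)$ and $g=Te$. In units of $\mu$, the two programs minimize $e^T\xi$ and $e^T\zeta$ over nonnegative vectors satisfying

$$\xi_B=e+g-T\xi_N,\qquad\zeta_N=e-T^Te+T^T\zeta_B.$$

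Let $\xi^0$ and $\zeta^0$ be the basic solutions, with $\xi^0_N=0$ and $\zeta^0_B=0$, and put

$$Z=e^T\zeta^0=k-e^Tg=n-e^T\xi^0.$$

By (5.1), the entries of $g$ and $T^Te$ are at most $1+2\gamma$ in absolute value. Hence $Z\le2n$, and the points $2\gamma e+(1-2\gamma)\xi^0$ and $2\gamma e+(1-2\gamma)\zeta^0$ are feasible. Comparing with these points and with $e$, we see that $\mu$-optimal points satisfy

$$e^T\xi\le e^T\xi^0+5s,\qquad e^T\xi\le2n,\qquad e^T\zeta\le\max(Z,0)+3s. \tag{5.2}$$

Since $B$ is primal infeasible, some $g_i<-1$. By (5.1), $1<g_i^2\le k/(\kappa-s)$, so $m\le k+s$. Lemma 2.1, applied to the vector $(-g,e)$, gives $1<\epsilon(\|g\|^2+k)$, so $\|g\|^2\ge m-s$. Every entry of $g$ has square at most $1+5\gamma$, and therefore

$$\sum_{i\in B}\big|1-|g_i|\big|\le\sum_{i\in B}|1-g_i^2|\le s+10\gamma m\le11s. \tag{5.3}$$

Thus $g$ is close to a vector of signs.

Let $B_+=\{i\in B:g_i>0\}$, $B_-=B\setminus B_+$ and $\Delta=k-|B_+|$. By (5.3),

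$$Z\le\Delta+|B_-|+11s\le2\Delta+12s.$$

The selection is not of dual type, so (5.2) implies that $\Delta>10^4s$.

Let $\xi$ be $\mu$-optimal, and write $X=e^T\xi_N$ and $\omega=T\xi_N$. By (5.2), $X\le e^T\omega+5s$ and $X\le2n$. Feasibility gives $\omega\le e+g$, so $\sum_{B_-}\omega_i\le11s$. By (5.1), $\|\omega\|\le(1+2\gamma)X/\sqrt k$, and hence

$$\sum_{i\in B_+}|\omega_i|\le(1+2\gamma)X\sqrt{1-\Delta/k}\le X-\frac{X\Delta}{2n}+4s.$$

Combining these estimates gives $X\Delta\le40sn$. The selection is not of primal type, so $\Delta<n/20$.

The two bounds on $\Delta$ yield $X\le n/250$ and $|B_+|\ge(n-s)/2-n/20\ge0.44n$. Moreover,

$$\sum_{i\in B_+}|\xi_i-2|\le11s+\sum_{i\in B_+}|\omega_i|\le n/100.$$

Consequently, for each $\mu$-optimal $x$,

$$5/3\le x_i/x_i(\mu)\le7/3\quad\text{for all but at most }0.03n\text{ indices }i\in B_+. \tag{5.4}$$

Suppose that there were three such selections, at $\mu_1>\mu_2>\mu_3$, and fix an optimal $x^*$. The points $x^*$ and $x(\mu_{t'})$, $t'>t$, are $\mu_t$-optimal. So there is a set $G_t$ of at least $0.35n$ indices on which the inequalities (5.4), with $\mu=\mu_t$, hold for all of these points. An index in $G_t\cap G_{t'}$ with $t<t'$ would satisfy

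$$\frac73\ge\frac{x_i^*}{x_i(\mu_t)}=\frac{x_i^*}{x_i(\mu_{t'})}\cdot\frac{x_i(\mu_{t'})}{x_i(\mu_t)}\ge\frac{25}9.$$

The three sets are thus disjoint, which their sizes do not allow. □

**Lemma 5.3** *Let $(B,\mu)$ be a selection of primal type, and let $(B',\mu')$ be a selection with $\mu'\le\mu/(3n)$. If $J\subseteq N\cap N'$ and $|J|=r$, then*

$$\prod_{j\in J}x_j(\mu')\le2^{-r}\prod_{j\in J}x_j(\mu).$$

**Proof:** Let $T'$ be the scaled tableau of the second selection, let $e_J\in\mathbf R^{N'}$ be the 0–1 vector of $J$, and put $\lambda=\frac12\sqrt{n/r}$. Define

$$\xi=e+\lambda(-T'e_J,\;e_J),\qquad x=\xi\,x(\mu').$$

By (5.1), $|T'_ie_J|\le2\sqrt{r/n}$. Hence $x$ is feasible and $e^T\xi\le2n+\lambda r\le3n$. Its duality gap with $z(\mu')$ is $\mu'e^T\xi\le\mu$, so $x$ is $\mu$-optimal. Since $x_j\ge\lambda x_j(\mu')$ on $J$, the arithmetic-geometric mean inequality gives

$$\Big(\prod_{j\in J}\frac{x_j(\mu')}{x_j(\mu)}\Big)^{1/r}\le\frac{C_0s}{\lambda r}=\frac{2C_0s}{\sqrt{nr}}\le\frac12.\qquad\square$$

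### Counting the Selections

The subspaces used in the next proof are related to the cheap lift subspaces of [2].

**Lemma 5.4** *A separated sequence of selections of primal type, with distinct bases, has length $O(n^4\ln n)\binom{n+r}{r}^2$.*

**Proof:** Let the selections be $(B_t,\mu_t)$, $t=1,\dots,L$. Write $x^t=x(\mu_t)$ and $z^t=z(\mu_t)$, and define

$$\bar x_i^t=\max_{t'\ge t}x_i^{t'},\qquad\|w\|_t=\|w/\bar x^t\|.$$

By Lemma 2.3, $x^t\le\bar x^t\le nx^t$. The norms $\|\cdot\|_t$, which we also apply to subvectors, are nondecreasing in $t$. Put $M=12n^2$ and $\Lambda_\nu=(2M^2)^\nu$.

A *block of order $\nu$* is an interval $[\alpha,\beta]$ of indices $t$, together with a $\nu$-dimensional subspace $V\subseteq\ker A$ on which $\|w\|_\beta\le\Lambda_\nu\|w\|_\alpha$. The interval $[1,L]$ is a block of order zero. For $t$ in a block, let

$$S(t)=\{i:\bar x_i^t\le M\Lambda_\nu\bar x_i^\beta\},$$

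and let $U(t)$ be the complement. The sets $S(t)$ increase with $t$. The definitions give

$$\|w_{U(t)}\|_t\le\frac{\|w\|_\beta}{M\Lambda_\nu}\le\frac{\|w\|_\alpha}M\le\frac{\|w\|_t}M\qquad(w\in V), \tag{5.5}$$

$$x_i^t\le nM\Lambda_\nu\,x_i^{t'}\qquad(i\in S(t),\ t\le t'\le\beta). \tag{5.6}$$

*Step 1: subdivision.* Cut a block of order $\nu<r$ into *pieces*, namely the maximal intervals on which $(S(t),U(t))$ is a constant partition $(S,U)$. In a piece with first index $\alpha'$, let $t^*$ be the last index for which

$$\|w_U\|_{t^*}\le M\|w_S\|_{t^*}\quad\text{on some $(\nu+1)$-dimensional subspace of }\ker A. \tag{5.7}$$

On that subspace,

$$\|w\|_{t^*}\le2M\|w_S\|_{t^*}\le2M^2\Lambda_\nu\|w_S\|_{\alpha'}\le\Lambda_{\nu+1}\|w\|_{\alpha'}.$$

So $[\alpha',t^*]$ is a block of order $\nu+1$. Call the rest of the piece its *remainder*. If no $t^*$ exists, the whole piece is the remainder. Repeating the subdivision partitions $[1,L]$ into remainders and blocks of order $r$.

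The pieces of one block have different values of $|S|$. Moreover, the sets $S(t)$ of a new block all contain the set $S$ of the piece from which it came. A piece is therefore identified by a nondecreasing sequence of at most $r$ integers in $[0,n]$. Hence there are at most $r\binom{n+r}r$ remainders and at most $\binom{n+r}r$ blocks of order $r$.

*Step 2: a remainder has length $O(n^3\ln n)$.* We may assume that it has first and last indices $t_1<t_2$. By Lemma 5.1 and (5.6), it suffices to show that

$$z_i^{t_1}\le12n^4\Lambda_\nu\,z_i^{t_2}\qquad(i\in U). \tag{5.8}$$

Assume that $U\ne\emptyset$. The vector $w^0=x^{t_2}-x^\beta$ lies in $\ker A$, and $\|w^0\|_{t_1}\le\|w^0\|_{t_2}\le\sqrt n$. Choose $v\in V$ so that $v_S$ is the projection of $w^0_S$ onto $\{v'_S:v'\in V\}$, orthogonal with respect to $\|\cdot\|_{t_1}$. Put $w=w^0-v$.

By (5.5), $\|v\|_\alpha\le\|v\|_{t_1}\le2\|v_S\|_{t_1}\le2\sqrt n$. It follows that $\|v\|_{t_2}\le2\Lambda_\nu\sqrt n$ and $\|v_U\|_{t_2}\le2\sqrt n/M$. Therefore

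$$\|w\|_{t_2}\le3\Lambda_\nu\sqrt n,\qquad\frac{w_i}{\bar x_i^{t_2}}\ge\frac1n-\frac{1+2\sqrt n}{M}\ge\frac1{2n}\quad(i\in U). \tag{5.9}$$

The vector $w$ is not in $V$. Otherwise orthogonality would give $w_S=0$, and (5.5) would then give $w=0$.

We claim that $\|w_S\|_{t_1}\le(2/M)\|w_U\|_{t_1}$. If not, then by (5.5) and orthogonality, every $u=v'+\theta w$ with $v'\in V$ would satisfy

$$\|u_U\|_{t_1}\le\|v'_S\|_{t_1}+\tfrac M2\|\theta w_S\|_{t_1}\le M\|u_S\|_{t_1}.$$

So (5.7) would hold at $t_1$, contrary to the definition of the remainder.

Since $Aw=0$, we have $c^Tw=\mu_t\sum_iw_i/x_i^t$ for every $t$. Evaluate this at $t_1$, using $w_U>0$ and the claim, and then at $t_2$, using (5.9):

$$\tfrac12\mu_{t_1}\|w_U\|_{t_1}\le\mu_{t_1}\big(\|w_U\|_{t_1}-n^{3/2}\|w_S\|_{t_1}\big)\le c^Tw\le3n^2\Lambda_\nu\,\mu_{t_2}.$$

By (5.9), $\|w_U\|_{t_1}\ge x_i^{t_2}/(2n^2x_i^{t_1})$ for each $i\in U$. As $z_i^t=\mu_t/x_i^t$, this proves (5.8).

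*Step 3: a block of order $r$ has length $O(n\ln n)\binom nr$.* For each $t$ in the block we have $|S(t)\cap N_t|\ge r$. Otherwise some nonzero $w\in V$ would vanish on $S(t)\cap N_t$, and (5.1) and (5.5) would give

$$\|w\|_t\le\|w/x^t\|\le2\|(w/x^t)_{N_t}\|\le2n\|w_{U(t)}\|_t\le\frac{2n}M\|w\|_t<\|w\|_t.$$

Assign to $t$ a set $J_t\subseteq S(t)\cap N_t$ of size $r$. If the same set is assigned $\ell$ times, then Lemma 5.3 and (5.6) give $2^{\ell-1}\le nM\Lambda_r$. Thus $\ell=O(n\ln n)$.

Multiplying the counts of Step 1 by the lengths of Steps 2 and 3 proves the lemma. □

**Theorem 5.1** *There is an absolute constant $C$ such that, for all $n\ge2$ and $0<\gamma\le1$,*

$$F\Big(n,\frac{1+\gamma}n\Big)\le n^C\Big(\frac2\gamma\Big)^{C\gamma^2n}.$$

**Proof:** First let $n^{-1/2}\le\gamma\le10^{-6}$, and choose one selection for each false basis. If $\mu/(3n)\le\mu'<\mu$, then $z(\mu')\le nz(\mu)$ gives $x(\mu)\le3n^2x(\mu')$. By Lemma 5.1 with $U=\emptyset$, such a range of parameters contains $O(n^2\ln n)$ of the chosen selections. We can therefore pass to a separated sequence at the cost of this factor.

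Now apply Lemma 5.2, and then Lemma 5.4 to both (1.1) and (1.2). We obtain

$$F\le O(n^6\ln^2n)\binom{n+r}r^2.$$

The assertion follows, because $\binom{n+r}r\le(6n/r)^r\le\gamma^{-2r}$ and $r\le17C_0^2\gamma^2n$.

If $\gamma<n^{-1/2}\le10^{-6}$, then $F$ is at most its value for $\gamma=n^{-1/2}$, which we have just bounded by a polynomial in $n$. In the remaining cases, either $\gamma>10^{-6}$ or $n<10^{12}$, and the trivial bound $F\le2^n$ suffices. □

## 6 Concluding Remarks

The Tapia–Zhang criterion has an exact safe tolerance on the central path. At $\epsilon=1/n$, or with the tolerances (3.2) at a general strictly feasible pair, it proves optimality without a further check. The worst-case number of false bases remains polynomial for $\epsilon=1/n+O(n^{-3/2})$, and it is exponential as soon as $1/n$ is exceeded by a fixed percentage.

The counts refer to the exact central path. By Lemma 2.1, a selection with tolerance $\epsilon$ carries over, with tolerance $\lambda^4\epsilon$, to any scaling within a componentwise factor $\lambda$ of the central one. We make no claim about the number of errors along iterates that stray far from the path. The examples of Section 4 have coefficients of enormously different sizes, so they do not conflict with the good behavior observed in [7] on random problems. Our results also leave the cost of computing the indicator unchanged.

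Apart from constants and the polynomial factor, the exponents in (1.5) differ by the factor $\ln(2/\gamma)$. We do not know whether this factor is needed.
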